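# A Corpus Is a Path: A Short Proof of Exact Sampling Under Count Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal studies of learnability need corpora in which a chosen event occurs a prescribed number of times. Snæbjarnarson et al. (2026) draw such corpora from a probabilistic finite automaton with the help of the *binning semiring*, and prove that their sampler is exact. We give a simpler proof of this result at full strength. It rests on one identity, a form of Doob's $h$-transform: a conditioned path with its first step removed is again a conditioned path. We state the identity for any set of admissible counts, which covers exact and at-least constraints together. We also allow countably many choices per step, which covers corpora, since a corpus is a path whose steps are paths. No Kleene star or semiring path algorithm is needed, and preprocessing becomes linear in the target count.

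## 1. Introduction

A language model sees some phenomena often during training and others rarely. How much does frequency determine what it learns? To find out by experiment, one must be able to set the frequency. Snæbjarnarson et al. (2026), henceforth [S], do so for data generated by a probabilistic finite automaton (PFA). Their main theorem says that an explicit automaton, built from weights in the binning semiring, generates a path conditioned on its number of events (their Thm. 4.5). Together with their Thms. 4.1–4.4, it gives an exact sampler for $K$ independent paths conditioned on having $N$ events in total.

Our aim is to prove all of this with one short argument.

To see the idea, take a PFA with one state that emits $\mathtt a$ with probability $\frac12$, emits $\mathtt b$ with probability $\frac14$, and otherwise stops. Fix $r\ge1$ and consider the strings with exactly $r$ copies of $\mathtt a$. Those that begin with $\mathtt b$ arise by prefixing $\mathtt b$ to a string with $r$ copies, which multiplies every probability by $\frac14$. Those that begin with $\mathtt a$ arise in the same way from strings with $r-1$ copies. So a conditioned string begins with $\mathtt b$ with probability $\frac14$ and with $\mathtt a$ otherwise, and in both cases the rest is again a conditioned string. This description is already a sampler. The same reasoning applies to a corpus, with its first string in place of the first symbol.

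We state this observation as Thm. 3.2. Three instances of it give (i) the exact-count path sampler, (ii) the at-least path sampler, and (iii) the corpus sampler. The observation itself is classical (Doob, 1957; see App. B). Our contribution is the reduction of the whole construction to it. Sec. 4 lists the arguments that this makes unnecessary. We use the definitions of [S] but none of its results.

## 2. Preliminaries

**Basics.** Let $\mathbb N_0=\{0,1,\dots\}$, $[R]_0=\{0,\dots,R\}$, and $[r,\infty)=\{r,r+1,\dots\}$. A **budget** is a set $S\subseteq\mathbb N_0$ of admissible counts. After $d$ events, the remaining budget is
$$S-d=\{i\in\mathbb N_0: d+i\in S\}.$$
Thus $\{r\}-d$ is $\{r-d\}$ if $d\le r$ and empty otherwise, while $[r,\infty)-d=[\max(0,r-d),\infty)$. Every event on which we condition is assumed to have positive probability.

**Algebra.** Fix a semiring $\mathbb K$ and an integer $R\ge1$. The **binning semiring** of order $R$ consists of the polynomials $v=\sum_{r=0}^Rv_rc^r$ over $\mathbb K$, where $c$ commutes with scalars and $c^{R+1}=c^R$ [S, Eq. (11) and footnote 5]. The **bins** are $B_r=\{r\}$ for $r<R$ and $B_R=[R,\infty)$, so $c^d=c^r$ whenever $d\in B_r$. We write $v_{\ge r}=v_r+\dots+v_R$.

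**Automata.** An **automaton** has a set $Q$ of states, a sink $\bot\notin Q$, and a countable set $E(q)$ of **actions** at each state $q$. An action $e$ has a destination $e^+\in Q\cup\{\bot\}$, a weight $w(e)\in\mathbb K$, and a count $\phi(e)\in\mathbb N_0$. A **path** from $q$ is a finite sequence $\pi$ of consecutive actions leading from $q$ to $\bot$. Its weight $w(\pi)$ is the ordered product of their weights, and its count $|\pi|_\phi$ is the sum of their counts. The only path from $\bot$ is the empty one.

A weighted finite automaton with an event function, in the sense of [S], has this form. Each transition is an action. The final weight and final count of a state form a stop action to $\bot$. The initial weights and counts form the actions of a new start state $q_\iota$. If there is a single initial state, with weight one and count zero, we take it as $q_\iota$ instead.

**Probabilistic Automata.** An automaton is **probabilistic** if its weights are non-negative reals summing to at most $1$ at each state. A PFA is a finite one in which these sums equal $1$. A **run** $\Pi(q)$ starts at $q$ and draws actions according to their weights until it reaches $\bot$, so that $\mathbb P(\Pi(q)=\pi)=w(\pi)$. A run fails if it meets missing mass or never stops. A failed run, or a corpus containing one, satisfies no constraint. We put
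$$h(q,S)=\mathbb P\big(|\Pi(q)|_\phi\in S\big)=\sum_{\pi\text{ from }q}w(\pi)\,\mathbf 1\{|\pi|_\phi\in S\}.\tag{1}$$
In particular, $h(\bot,S)=\mathbf 1\{0\in S\}$. All infinite sums below converge and have non-negative terms, so they may be regrouped and multiplied termwise.

## 3. Sampling Under a Budget

### 3.1. The Lifted Weights

Following [S], the **lifted weight** of an action is $w_\phi(e)=w(e)c^{\phi(e)}$, and $w_\phi(\pi)$ is the product of these along $\pi$. In a probabilistic automaton, the **backward weight** of $q$ is $\beta(q)=\sum_{\pi\text{ from }q}w_\phi(\pi)$. Thus $\beta(\bot)=c^0$. We write $Z=\beta(q_\iota)$.

**Theorem 3.1** (Weights as Monomials; [S, Thms. 4.1 and 4.2]). *Over any semiring,*
$$w_\phi(\pi)=w(\pi)\,c^{|\pi|_\phi}.\tag{2}$$
*In a probabilistic automaton, $\beta(q)_r=h(q,B_r)$ and $\beta(q)_{\ge r}=h(q,[r,\infty))$ for all $r\in[R]_0$.*

*Proof.* See App. C. ∎

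In other words, the backward weights are a table of values of $h$.

### 3.2. Budget Automaton

**Definition 3.1** (Budget Automaton). The budget automaton of a probabilistic automaton has as states the pairs $(q,S)$ with $q\in Q$ and $h(q,S)>0$. At $(q,S)$, an action $e\in E(q)$ leads to $(e^+,S-\phi(e))$ and has weight
$$w_S(e)=\frac{w(e)\,h(e^+,S-\phi(e))}{h(q,S)}.\tag{3}$$
Actions of weight zero are dropped. A run stops when the first coordinate becomes $\bot$, and its output is its sequence of actions.

**Theorem 3.2** (Conditioned Paths). *The weights (3) sum to $1$ at every state. A run from $(q,S)$ stops almost surely, and its output has the law of $\Pi(q)$ conditioned on $|\Pi(q)|_\phi\in S$.*

*Proof.* See App. C. ∎

Alg. 1 performs this run from $q_\iota$.

**Algorithm 1.** `SamplePath` draws one path whose count lies in $S$.

```
def SamplePath(S):
  q, π ← q_ι, ()
  while q ≠ ⊥:
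    draw e ∈ E(q) with Pr(e) ∝ w(e) · h(e⁺, S − φ(e))
    π.append(e);  q, S ← e⁺, S − φ(e)
  return π
```

### 3.3. Constrained Paths and Corpora

Now let $\mathcal A$ be a PFA, let $N\ge1$, and set $R=N+1$. For $n\in[N]_0$, [S] define an automaton $\mathcal A'$ on $Q\times[n]_0$ that starts at $(q_\iota,n)$. An action $e\in E(q)$ leads from $(q,r)$ to $(e^+,r-\phi(e))$ with weight
$$\frac{\big(w_\phi(e)\,\beta(e^+)\big)_r}{\beta(q)_r}.\tag{4}$$
For a stop action, (4) is their final weight at $(q,r)$. Their at-least automaton $\mathcal A''$ has the subscript $\ge r$ in both places in (4), and its new counter is $\max(0,r-\phi(e))$.

We omit actions of weight zero, as well as states where the denominator vanishes and the formula is undefined. The actions of a path from $(q_\iota,n)$ determine its counters, so we identify it with the underlying path of $\mathcal A$. The main theorem of [S], with its at-least variant, reads as follows.

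**Theorem 3.3** (Constrained Sampling; [S, Thms. 4.5 and E.3]). *Both $\mathcal A'$ and $\mathcal A''$ are PFAs, and for every path $\pi$ from $q_\iota$,*
$$\begin{aligned}
\mathbb P(\mathcal A'\text{ outputs }\pi)&=\mathbb P\big(\Pi(q_\iota)=\pi\;\big|\;|\Pi(q_\iota)|_\phi=n\big),\\
\mathbb P(\mathcal A''\text{ outputs }\pi)&=\mathbb P\big(\Pi(q_\iota)=\pi\;\big|\;|\Pi(q_\iota)|_\phi\ge n\big).
\end{aligned}$$

*Proof.* See App. C. ∎

A **corpus** $P=(\pi_1,\dots,\pi_K)$ consists of $K$ independent runs from $q_\iota$. We write $|P|_\phi$ for its total count and $P_{<k}$ for its first $k-1$ paths. A corpus is a single run of the following automaton.

**Definition 3.2** (Corpus Automaton). The automaton $\mathcal C$ has states $K,\dots,1$ and sink $0$. Its actions at state $j$ are the paths $\pi$ of $\mathcal A$ from $q_\iota$. The action $\pi$ leads to $j-1$ and has weight $w(\pi)$ and count $|\pi|_\phi$.

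Since the weights of these paths sum to at most $1$, $\mathcal C$ is probabilistic. We write $h_j(S)$ for the quantity (1) at its state $j$. The automaton $\mathcal C$ is used only in the proof and is never stored.

**Algorithm 2.** `SampleCorpus` draws $K$ paths whose total count lies in $S$. For $S=\{N\}$, it makes the same draws as [S, Alg. 3].

```
def SampleCorpus(S, K):
  for k in 1..K:
    draw n_k ∈ [R]_0 with Pr(n_k = i) ∝ Z_i · h_{K−k}(S − i)
    S ← S − n_k
  return [SamplePath(B_{n_k}) for k in 1..K]
```

**Theorem 3.4** (Constrained Corpora; includes [S, Thms. 4.3 and 4.4]).

*(i) For any order $R$ and any $r\in[R]_0$, we have $(Z^K)_r=\mathbb P(|P|_\phi\in B_r)$.*

*(ii) For $R=N+1$, $1\le k\le K$, $m\in[N]_0$, and $n\in[N-m]_0$,*
$$\mathbb P\big(|\pi_k|_\phi=n\;\big|\;|P|_\phi=N,\ |P_{<k}|_\phi=m\big)=\frac{Z_n\,(Z^{K-k})_{N-m-n}}{(Z^{K-k+1})_{N-m}}.$$

*(iii) For $R=N+1$ and $S=\{N\}$ or $S=[N,\infty)$, the output of `SampleCorpus` has the law of $P$ conditioned on $|P|_\phi\in S$.*

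*Proof.* See App. C. ∎

App. C also derives the two remaining sampling formulas of [S], for at-least-$N$ and at-least-once constraints.

**Time complexity.** Let $|E|$ be the number of actions of $\mathcal A$, and let $\ell$ bound the number of actions in a sampled path. App. D shows that preprocessing takes $O(|Q|^3+(|Q|^2+|E|)N)$ operations, after which `SamplePath` takes $O(\ell)$. A corpus costs
$$O\big(|Q|^3+(|Q|^2+|E|)N+KN^2+K\ell\big)\tag{5}$$
in total. With the fast Fourier transform (FFT), $KN^2$ becomes $KN\log N$.

The bound of [S] is $O((|Q|^3+K)N^2+K\ell)$, again with $N\log N$ in place of $N^2$ under the FFT. Their algorithm also spends $O(|E|N)$ on tables, a term they treat as dominated. Under the same convention, (5) implies both of their bounds.

## 4. Comparison of Proofs

**The original proof.** The only earlier complete proof that we know is the one in [S].

| Result of [S] | Argument in [S] | Argument here |
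|---|---|---|
| Thms. 4.1, 4.2 | Induction on length, then summation, each with a separate overflow case | Multiply monomials and sum |
| Thm. 4.5 | Normalization from the backward recursion, then a chain of eleven equalities | The one-step identity (6) |
| Thm. E.3 | The same computation, adapted to a clamped counter | Identity (6) with another budget |
| Thm. 4.3 | Induction on $K$ | Thm. 3.1 for $\mathcal C$ |
| Thm. 4.4 | Bayes' rule over three subcorpora | Thm. 3.2 for $\mathcal C$ |
| Computing $\beta$ | Arden's rule, two star formulas, a uniqueness lemma, and the algorithm of Lehmann (1977) | Inversion of real $\lvert Q\rvert\times\lvert Q\rvert$ matrices |

**A proof from standard tools.** One could also assemble a proof from the methods in App. B. One would attach a counter to $\mathcal A$, match the completion probabilities of the enlarged chain with $\beta$, and apply the $h$-transform. At-least constraints would use a second, absorbing counter. For corpora, one would derive the conditional law of the counts from the product rule of the recursive method, and then show that the paths are independent given their counts.

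Our proof keeps only the matching and the transform. Budgets make the two counters one construction. The corpus automaton replaces the product rule and the independence step, because the two phases of the sampler are the two factors of a single action weight, Eq. (7).

## 5. Conclusion

Exact sampling under count constraints follows from the fact that removing the first step of a conditioned path leaves a conditioned path. Taking the steps to be transitions gives the path samplers of [S], and taking them to be whole paths gives the corpus sampler. The proof does not require determinism, a single initial state, event-free initial weights, or almost sure termination of the original PFA. App. A discusses its limits.

## Impact Statement

This work is theoretical. It makes an existing sampling method easier to verify and reduces its preprocessing cost, without changing the distribution of the corpora produced.

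## References

Alpay, F. and Senturk, B. (2026). Attention meets reachability: Structural equivalence and efficiency in grammar-constrained LLM decoding. arXiv:2603.05540.

Baier, C. and Katoen, J.-P. (2008). *Principles of Model Checking*. MIT Press.

Baier, C., Klein, J., Klüppelholz, S., and Märcker, S. (2014). Computing conditional probabilities in Markovian models efficiently. In *TACAS*.

Brzozowski, J. A. (1964). Derivatives of regular expressions. *Journal of the ACM*, 11.

Cooley, J. W. and Tukey, J. W. (1965). An algorithm for the machine calculation of complex Fourier series. *Mathematics of Computation*, 19.

Denise, A., Ponty, Y., and Termier, M. (2010). Controlled non uniform random generation of decomposable structures. arXiv:1006.0423.

Doob, J. L. (1957). Conditional Brownian motion and the boundary limits of harmonic functions. *Bulletin de la Société Mathématique de France*, 85.

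Flajolet, P., Zimmermann, P., and Van Cutsem, B. (1994). A calculus for the random generation of labelled combinatorial structures. *Theoretical Computer Science*, 132.

Geißler, D. and Winkler, T. (2025). Weighted automata for exact inference in discrete probabilistic programs. arXiv:2509.15074.

Hahn, E. M. and Hartmanns, A. (2016). Efficient algorithms for time- and cost-bounded probabilistic model checking. arXiv:1605.05551.

Lehmann, D. J. (1977). Algebraic structures for transitive closure. *Theoretical Computer Science*, 4.

Mohri, M. (2009). Weighted automata algorithms. In *Handbook of Weighted Automata*. Springer.

Muhammad, I. (2021). Algorithms for reachability problems on stochastic Markov reward models. arXiv:2108.09830.

Nijenhuis, A. and Wilf, H. S. (1978). *Combinatorial Algorithms*, 2nd edition. Academic Press.

[S] Snæbjarnarson, V., Svete, A., Valvoda, J., Boumasmoud, R., DuSell, B., and Cotterell, R. (2026). Causally evaluating the learnability of formal language tasks. arXiv:2606.09822.

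Titsias, M. K., Yau, C., and Holmes, C. C. (2013). Statistical inference in hidden Markov models using $k$-segment constraints. arXiv:1311.1189.

Vose, M. D. (1991). A linear algorithm for generating random numbers with a given distribution. *IEEE Transactions on Software Engineering*, 17.

Walker, A. J. (1977). An efficient method for generating discrete random variables with general distributions. *ACM Transactions on Mathematical Software*, 3.

## A. Limitations

We claim a simpler complete proof, not a new probabilistic principle. Taken alone, Thm. 3.2 is about as short as the usual derivation of the $h$-transform. The saving is that its instances replace the other sampling arguments.

Our time bounds count exact arithmetic operations and uniform random draws. We have not studied numerical stability. App. D uses subtraction, whereas [S] compute in the log semiring. The experiments of [S] are outside our scope.

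## B. Related Work

The problem, the binning semiring, the samplers, and the statements we reprove are due to [S]. They also record the polynomial presentation of the semiring, although their proofs do not use it (their App. D.1). Automata whose weights are monomials in counting variables are a standard way to represent generating functions; see Geißler and Winkler (2025) for a recent use.

The weights (3) are an $h$-transform (Doob, 1957). The same reweighting underlies weight pushing (Mohri, 2009), and Baier et al. (2014) likewise build a condition into a Markov chain. Alpay and Senturk (2026, Thm. 5) derive the next-token law under a language constraint in one line from Bayes' rule. That is the shortest form of this step that we know, and it does not treat count tables or corpora. Titsias et al. (2013) sample hidden Markov paths of fixed length under count constraints, using a counting chain and an absorbing variant for lower bounds. Our $S-d$ is the one-letter case of the language derivative of Brzozowski (1964).

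Generating an object by splitting it and weighting each choice by its completions is the recursive method (Nijenhuis and Wilf, 1978; Flajolet et al., 1994). Denise et al. (2010) adapt it to weights and to exact frequencies. The formula in Thm. 3.4(ii) is its product rule. Our corpus automaton adapts the familiar view of independent variables conditioned on their sum as a random-walk bridge. Finally, the level-by-level linear solve in App. D is standard for reward-bounded reachability (Baier and Katoen, 2008; see also Hahn and Hartmanns, 2016; Muhammad, 2021).

## C. Proofs

**Proof of Theorem 3.1** (Weights as Monomials). Monomials multiply by the rule $(uc^i)(vc^j)=(uv)c^{i+j}$, which gives (2). Hence $\beta(q)=\sum_{\pi\text{ from }q}w(\pi)c^{|\pi|_\phi}$. Its $r$th coefficient collects the paths with count in $B_r$, and the bins $B_r,\dots,B_R$ partition $[r,\infty)$. ∎

**Proof of Theorem 3.2** (Conditioned Paths). When $h(q,S)>0$, the conditional law of $\Pi(q)$ is
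$$p_{q,S}(\pi)=\frac{w(\pi)\,\mathbf 1\{|\pi|_\phi\in S\}}{h(q,S)}.$$
Write a nonempty path as $e\pi$. Its weight is $w(e)w(\pi)$, and its count lies in $S$ exactly when $|\pi|_\phi\in S-\phi(e)$. So $p_{q,S}(e\pi)=0$ if $e$ was dropped, and otherwise
$$p_{q,S}(e\pi)=w_S(e)\;p_{e^+,\,S-\phi(e)}(\pi).\tag{6}$$
Both $p$'s are probability distributions. Thus (6) says that the first action of the conditioned path has law $w_S$, and that the rest is the conditioned path from the next state. In particular, the weights $w_S(e)$ sum to $1$.

Apply (6) until only the empty path remains, whose conditional probability is $1$. This shows that the run outputs each path with exactly its probability under $p_{q,S}$. These probabilities sum to $1$, so the run stops almost surely. ∎

**Proof of Theorem 3.3** (Constrained Sampling). By (2),
$$w_\phi(e)\,\beta(e^+)=w(e)\sum_{\pi\text{ from }e^+}w(\pi)\,c^{\phi(e)+|\pi|_\phi}.$$
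For $r\le n<R$, its $r$th coefficient is the numerator of (3) with $S=\{r\}$. The sum of its coefficients from $r$ onward is that numerator with $S=[r,\infty)$. The denominators agree by Thm. 3.1, and in both cases the counter update is $S\mapsto S-\phi(e)$. So $\mathcal A'$ and $\mathcal A''$ are the budget automaton on the budgets $\{r\}$ and $[r,\infty)$, respectively. Apply Thm. 3.2. ∎

**Proof of Theorem 3.4** (Constrained Corpora). By (2), the lifted weights of the actions at any state of $\mathcal C$ sum to $Z$. By distributivity, the backward weight of state $j$ is $Z^j$. Thm. 3.1 for $\mathcal C$ therefore gives $h_j(B_r)=(Z^j)_r$ and $h_j([r,\infty))=(Z^j)_{\ge r}$. This proves (i).

By Thm. 3.2, the conditioned corpus is a run of the budget automaton of $\mathcal C$. Every budget $S$ it meets is $\{r\}$ or $[r,\infty)$ with $r<R$, so $S-d$ depends only on the bin of $d$. At state $(j,S)$, a path $\pi$ of positive weight with count in $B_i$ is thus chosen with probability
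$$\frac{w(\pi)\,h_{j-1}(S-i)}{h_j(S)}=\underbrace{\frac{Z_i\,h_{j-1}(S-i)}{h_j(S)}}_{\text{draw the bin }i}\cdot\underbrace{\frac{w(\pi)}{Z_i}}_{\text{draw }\pi\text{ in that bin}}.\tag{7}$$
The second factor is $p_{q_\iota,B_i}(\pi)$, the output law of `SamplePath`$(B_i)$. It sums to $1$ over the bin, so the first factor is the probability of the bin. Taking $j=K-k+1$, $S=\{N-m\}$, and $i=n$ gives (ii).

The next state $(j-1,S-i)$ depends on $\pi$ only through $i$. The calls to `SamplePath` can therefore wait until all bins have been drawn, which is Alg. 2. This proves (iii). ∎

This completes the proof that the samplers are exact. The two further formulas of [S] are not needed for it, but we include them for completeness.

**Proposition C.1** (Other Constraints; [S, Thms. E.1 and E.2]).

*(i) In the setting of Thm. 3.4(ii), put $s=N-m$ and $V=Z^{K-k}$. Then*
$$\mathbb P\big(|\pi_k|_\phi\ge n\;\big|\;|P|_\phi\ge N,\ |P_{<k}|_\phi=m\big)=\frac{Z_{\ge n}V_{\ge s-n}+\sum_{i=n+1}^{s}Z_{\ge i}V_{s-i}}{(ZV)_{\ge s}}.$$

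*(ii) Call a path marked if its count is positive. Given that exactly $M$ paths of $P$ are marked, of which $m$ lie in $P_{<k}$, the path $\pi_k$ is marked with probability $(M-m)/(K-k+1)$.*

*Proof.* (i) Let $X$ be the count of $\pi_k$ and $Y$ the total count of the later paths. By independence, the left side is $\mathbb P(X\ge n,\,X+Y\ge s)/\mathbb P(X+Y\ge s)$. The event in the numerator reduces to $X\ge n$ when $Y\ge s-n$, and to $X\ge i$ when $Y=s-i$ with $n<i\le s$. Sum over these cases and apply Thm. 3.4(i).

(ii) The paths are independent and identically distributed, so all sets of $M$ marked positions are equally likely. The remaining $M-m$ marks thus form a uniform subset of the remaining $K-k+1$ positions. ∎

## D. Runtime

We use two standard subroutines. A distribution given by $d$ non-negative weights can be preprocessed in $O(d)$ operations into an alias table, from which each draw takes $O(1)$ (Walker, 1977; Vose, 1991). Two real polynomials of degree at most $R$ can be multiplied in $O(R\log R)$ operations with the FFT (Cooley and Tukey, 1965).

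**Preprocessing.** Call a state *live* if some path from it has positive weight. A graph search finds the live states, and $h$ vanishes at the others. For live $q$ and $q'$, let $T(q,q')$ be the total weight of the count-zero actions from $q$ to $q'$.

Let $x_r$ be the vector of the values $h(q,\{r\})$ at live states. Grouping (1) by the first action gives
$$x_r=Tx_r+b_r,\qquad b_r(q)=\sum_{\substack{e\in E(q)\\ \phi(e)>0\text{ or }e^+=\bot}}w(e)\,h\big(e^+,\{r\}-\phi(e)\big).$$
The vector $b_r$ involves only $x_0,\dots,x_{r-1}$ and the known values of $h$ at $\bot$.

Every live state has a cycle-free path of positive weight, and this path has at most $|Q|$ actions. A run from that state therefore stops within $|Q|$ steps with positive probability, so every row of $T^{|Q|}$ sums to less than $1$. If $x=Tx$, then $x=T^{|Q|}x$, and taking maximum norms gives $x=0$. Hence $I-T$ is invertible.

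We invert $I-T$ once, in $O(|Q|^3)$ operations. Each of $x_0,\dots,x_N$ then costs $O(|Q|^2+|E|)$. The vector $h(\cdot,\mathbb N_0)$ is the vector $x_0$ of the same PFA with all counts set to zero, so it costs one more inversion. Subtracting $x_0,x_1,\dots$ from it in turn gives $h(\cdot,[r,\infty))$ for all $r\le R$. By Thm. 3.1, we now have $\beta$ and $Z$.

Finally, we build an alias table for (3) at every state $(q,S)$ of the budget automaton with $S=\{r\}$, $r\le N$, or $S=[r,\infty)$, $r\le R$. This takes $O(|E|N)$ operations.

**`SamplePath`.** Each action needs one alias draw, so a call takes $O(\ell)$ operations.

**`SampleCorpus`.** The powers $Z^0,\dots,Z^{K-1}$ need fewer than $K$ multiplications. Each is a polynomial product, followed by adding the coefficients above degree $R$ to the coefficient of $c^R$. It costs $O(N^2)$, or $O(N\log N)$ with the FFT. Every value $h_j(S-i)$ used by Alg. 2 is zero, a coefficient of $Z^j$, or a tail sum of its coefficients. Each bin is therefore drawn in $O(N)$ operations. Adding the preprocessing and the $K$ calls to `SamplePath` gives (5). ∎
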